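# Exact Limits of M-Step Differentiation Through Fixed-Point Power Flow in the Matrix–Vector Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Self-supervised surrogates for distribution AC optimal power flow are trained by differentiating through a fixed-point power flow solver. Nguyen et al. truncate this derivative after $M$ products with the impedance matrix. At a converged solution, their error bound is $L\beta^M/(1-\beta)$, where $L$ bounds the matrix norm and $\beta<1$ is the contraction factor. We determine how far algorithms that access the network only through $M$ such products can improve this bound, in the worst case over all network sizes. Under the original maximum-norm assumption, no deterministic algorithm improves even its constant. For reciprocal networks in a spectral-norm ball around a scalar matrix, including a class of passive networks, we find the exact minimax Euclidean error for every $M$, with or without randomization. Its base is the radius of the smallest pseudo-hyperbolic disk containing a set determined by the injections, and an explicit node-wise momentum method attains it. At light load, the passive base is about $\beta/2$ for arbitrary injections and $\beta/4$ for injections with a common phase. For meshed networks made only of lines, we determine the deterministic base within a factor of ten.

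## I. Introduction

A surrogate that learns AC optimal power flow without labels needs the sensitivity of voltages to injections at every training step. Nguyen et al. [1] obtain it from the Z-bus iteration, whose contraction theory is developed in [2], [3]. Extending one-step differentiation [4], they differentiate the last $M$ iterations only. Each step costs one product with the impedance matrix, and the error decays like $\beta^M$. They use $M=3$, so the constant matters as well as the rate. We ask for the best possible use of those $M$ products.

Lower bounds for related problems originate with the resisting oracles of Nemirovsky and Yudin [5]. Jang and Ryu [6] show that Picard iteration is exactly optimal for Euclidean contractions among deterministic methods, even with higher derivatives. For randomized linear solvers, Dereziński, Epperly, and Meyer [7] match the iteration counts of Krylov methods within a factor of four. Chen et al. [8] determine one-sided complexity up to constants for normal matrices with spectrum in a sector. These results treat the whole operator as unknown.

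Power flow has more structure. Its linearization combines known injections, complex conjugation, and an impedance matrix that is usually symmetric and passive. Several established techniques exploit such structure: Chebyshev acceleration and momentum [9], [10], node-dependent relaxation [11], wave variables [12], and the Eyre–Milton scheme [13]. Hyperbolic geometry is also classical in impedance matching [14]. We draw on these ideas. To our knowledge, neither the optimal error nor the optimal rate was known for general complex injections.

Our contributions are as follows.

1. **Exact minimax error:** For symmetric impedance matrices in a spectral-norm ball around a scalar matrix, we find the optimal Euclidean error for every $M$ and every compact injection set containing zero with $\beta<1$. The lower bound covers adaptive randomized algorithms (Theorem 1).
2. **An optimal method:** Algorithm 1 attains this error using $M$ products and $2\times2$ real operations at each node. Corollary 1 gives closed forms.
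3. **Maximum-norm limits:** Among deterministic algorithms, the converged-point bound of [1] is exactly optimal under its own assumption. On meshed line networks, the base cannot fall below $\beta/10$ (Theorem 2).
4. **Separation from Krylov methods:** For some injection sectors on reciprocal networks, every method that linearly combines the truncated iterates has a strictly worse rate (Proposition 1).

**Notation:** The imaginary unit is $\jmath$, and a bar denotes conjugation. Unmarked norms are Euclidean or spectral. For real-linear maps on $\mathbb C^N$, the adjoint $(\cdot)^*$ refers to the real inner product $\langle a,b\rangle=\Re\{\bar a^\top b\}$. Orthogonality of complex vectors means $\bar a^\top b=0$. The pseudo-hyperbolic distance on the unit disk is $d(\lambda,c)=|\lambda-c|/|1-\bar c\lambda|$.

## II. Problem Formulation

### A. Sensitivity Equation

Let $R$ be the inverse load-block admittance matrix. The power flow equation is $v=w+R\,\mathrm{diag}(\bar v)^{-1}\bar s$. At a solution, put
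$$\sigma_j=s_j/v_j^2,\qquad D=\mathrm{diag}(\sigma),\qquad h_j=ds_j/v_j .$$
The voltage sensitivity $x=dv$ then solves
$$x=R\,\overline{(h-Dx)}.\tag{1}$$

**Assumption 1.** Each $\sigma_j$ lies in a compact set $\Sigma\subset\mathbb C$ containing $0$, with $\sigma_{\max}=\max_{\sigma\in\Sigma}|\sigma|>0$. The bound $L>0$ on the norm of $R$ satisfies $\beta:=L\sigma_{\max}<1$.

At a converged point, the $M$-step approximation is $x^{(M)}$, where $x^{(0)}=0$ and $x^{(k+1)}=R\,\overline{(h-Dx^{(k)})}$. In either norm used below, its error relative to the norm of $h$ is at most
$$L\beta^M/(1-\beta).\tag{2}$$
In the maximum norm, this is [1, Prop. 1] at the fixed point, expressed through $h$ instead of $ds$.

If $R=R^\top$, then $p\mapsto R\bar p$ is self-adjoint, so the adjoint of $h\mapsto x$ is given by (1) with $\bar D$ in place of $D$. Our results for symmetric $R$ therefore also cover backpropagation.

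### B. Algorithms and Network Classes

An algorithm receives $D$, $h$, $\Sigma$, and the parameters of a class containing $R$. It chooses $M\ge0$ queries $y_t$ adaptively, receives $Ry_t$ and $R^\top y_t$, and outputs $\hat x$. All other computation is free.

The *minimax error* $E_M$ is the infimum over algorithms of the worst ratio of the norm of $\hat x-x$ to that of $h$. The worst case ranges over all sizes $N$ and all admissible $R$, $D$, and $h\neq0$. For randomized algorithms we use expected error.

Our main class is
$$\mathcal R(\zeta,\eta)=\{R=R^\top:\ \|R-\zeta I\|\le\eta\},\qquad L=|\zeta|+\eta,$$
with $\zeta\in\mathbb C$ and $\eta>0$. Two cases have a direct physical meaning.

- **Reciprocal:** $\zeta=0$. Symmetric matrices satisfy $\|R\|\le\|R\|_\infty$, so this class contains every reciprocal network allowed in [1].
- **Passive:** $\zeta=\eta=L/2$. For symmetric $Y=R^{-1}$, expanding $\|y-\zeta Yy\|^2\le\eta^2\|Yy\|^2$ shows that membership is equivalent to $\Re\{Y\}\succeq I/L$. Closing a passive switch preserves this inequality.

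Taking $\zeta=e^{\jmath\phi}L/2$ instead gives the condition $\Re\{e^{\jmath\phi}Y\}\succeq I/L$, with the same minimax error. For lines with common impedance angle $\phi$, it holds with $L=\|R\|$.

## III. Optimal Differentiation Method

### A. Method Overview

Define the *load locus* and its circumradius by
$$\Lambda=\Big\{\frac{\eta\sigma}{1+\omega|\zeta\sigma|}:\sigma\in\Sigma,\ |\omega|=1\Big\},\qquad \rho=\min_{|c'|<1}\ \max_{\lambda\in\Lambda}d(\lambda,c').\tag{3}$$
The locus is compact, contains $0$ and another point, and lies in $|\lambda|\le\beta$. Hence the minimum is attained, say at $ce^{\jmath\psi}$, with $0\le c\le\rho$ and $0<\rho\le\beta$. Set
$$\tau=-\eta e^{-\jmath\psi},\qquad \nu=1-c^2,\qquad \mu=(1-|\zeta|\sigma_{\max})^2-\eta^2\sigma_{\max}^2>0 .$$

We change variables so that each node reflects at most a fraction $\rho$ of an incoming wave. Reciprocity allows this change at the cost of one momentum term and no extra products.

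### B. Wave Variables

A *state* of a node with parameter $\sigma$ is a pair $(h,x)\in\mathbb C^2$. It is *source-free* if $h=0$. Define
$$p=h-\sigma x,\quad q=\frac{x-\zeta\bar p}{\tau},\quad a=p-cq,\quad b=q-cp.\tag{4}$$
Stacking the nodes turns (1) into $q=Hp$, where $Hp=(R\bar p-\zeta\bar p)/\tau$. For $R\in\mathcal R(\zeta,\eta)$, the real-linear map $H$ is a self-adjoint contraction.

**Lemma 1 (Nodal bounds).** Under Assumption 1, for each $\sigma\in\Sigma$ there are real-linear maps on $\mathbb C$ such that every state satisfies
$$a=\Gamma b+Fh,\qquad x=Tb+Zh .$$
Moreover:

1. $\|\Gamma\|\le\rho$.
2. Source-free states satisfy $|x|^2\le\frac{\eta^2}{\nu\mu}(|b|^2-|a|^2)$.
3. All states satisfy $|a|^2-|b|^2\le\frac{\nu}{\mu}|h|^2$.

If $|\sigma|=\sigma_{\max}$, each of the last two bounds is attained with both sides positive.

We use the same letters for the block-diagonal maps on $\mathbb C^N$.

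### C. Algorithm and Error Analysis

**Algorithm 1: Node-wise momentum differentiation**

1. Set $f=Fh$, $g=(I-\Gamma\Gamma^*)^{-1}f$, and $A=\rho^2I-\Gamma\Gamma^*$.
2. Set $p_{-1}=a_{-1}=b_{-1}=0$ and $p_0=a_0=(1-\rho^2)g$.
3. For $k=0,\dots,M-1$, compute
$$\begin{aligned}q_k&=Hp_k,& b_k&=q_k-cp_{k-1},\\ a_{k+1}&=\Gamma b_k+f-\rho^{2k+2}Ag,& p_{k+1}&=a_{k+1}+cq_k.\end{aligned}$$
4. Return $\hat x=T\hat b+Zh$, where $\hat b=(I-\Gamma^*\Gamma)^{-1}\big(b_{M-1}+\Gamma^*(f-a_{M-1})\big)$.

Once the planar problem (3) is solved, the cost is $M$ products with $R$ and $O((M+1)N)$ further operations.

**Theorem 1 (Exact minimax error).** Under Assumption 1, the Euclidean minimax error on $\mathcal R(\zeta,\eta)$ is
$$\boxed{E_M=\frac{\eta}{\mu}\,\rho^M}\qquad\text{for every }M\ge0,$$
for both deterministic and randomized algorithms. Algorithm 1 attains it. The deterministic lower bound already holds with $N=(3M+2)(2M+2)$.

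The hard instance uses at most three points on the boundary of the smallest disk. They give three nodes that together reflect an incoming wave into an orthogonal direction, scaled by exactly $\rho$. We connect $M$ such groups in a chain, of which each query can expose only one new link.

## IV. Consequences and Further Lower Bounds

### A. Closed Forms

**Corollary 1.** Let $\Sigma$ be a circular sector with vertex $0$, radius $\sigma_{\max}$, and half-angle $\theta$, and let $\beta<1$.

(a) On the reciprocal class, $E_M=L\rho^M/(1-\beta^2)$. If $\theta\ge\pi/2$, then $\rho=\beta$. Otherwise,
$$\rho=\begin{cases}\dfrac{\beta}{\cos\theta+\sqrt{\cos^2\theta-\beta^2}},&\cos2\theta\ge\beta^2,\\[3mm] \dfrac{2\beta\sin\theta}{1-\beta^2+\sqrt{(1-\beta^2)^2+4\beta^2\sin^2\theta}},&\cos2\theta<\beta^2.\end{cases}$$

(b) On the passive class, $E_M=L\rho^M/(2(1-\beta))$. For arbitrary phases ($\theta=\pi$), $\rho=\beta/(2-\beta)$. For a common phase ($\theta=0$), $\rho=\beta/(1+\sqrt{1-\beta})^2$.

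On each class, truncation attains (2) on a single node with $|R|=L$ and a suitably phased source. Table I therefore compares exact worst-case errors in the same norm. Its entries evaluate the formulas and are not feeder experiments.

**Table I: Worst-case Euclidean error for $M=3$ and $\beta=0.15$**

| Method and class | Base | Error$/L$ | Gain |
|---|---|---|---|
| Truncation, any class below | 0.150 | $3.97\times10^{-3}$ | 1 |
| Optimal, reciprocal, arbitrary phases | 0.150 | $3.45\times10^{-3}$ | 1.15 |
| Optimal, reciprocal, $\theta=30^\circ$ | 0.087 | $6.80\times10^{-4}$ | 5.8 |
| Optimal, passive, arbitrary phases | 0.081 | $3.14\times10^{-4}$ | 12.7 |
| Optimal, passive, common phase | 0.041 | $3.94\times10^{-5}$ | 101 |

### B. Maximum Norm and Line Networks

A *line network* here is a single-phase, possibly meshed network of series lines with a common impedance angle, connected to one slack bus.

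**Theorem 2.** Under Assumption 1, consider deterministic algorithms and errors in the maximum norm.

(a) On the class $\|R\|_\infty\le L$, we have $E_M=L\beta^M/(1-\beta)$.

(b) On line networks with $\|R\|_\infty\le L$,
$$\frac{L}{10}\Big(\frac{\beta}{10}\Big)^M\le E_M\le\frac{L\beta^M}{1-\beta}.$$

Part (a) adapts the classical shift construction [5], [6] to the maximum norm, with the exact constant of [1]. Its hard matrices are nonreciprocal. Part (b) shows that a base of order $\beta$ remains necessary on ordinary circuits.

### C. Comparison with Krylov Methods

Suppose unpreconditioned GMRES, Chebyshev iteration, or Anderson acceleration is applied to (1) in real arithmetic, starting from zero. After $M$ products, its output lies in the span of $x^{(1)},\dots,x^{(M)}$.

**Proposition 1.** In Corollary 1(a), let $0<\theta\le\pi/2$ and $M\ge1$. There is an instance on which every complex linear combination of $x^{(1)},\dots,x^{(M)}$ has error at least
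$$\frac{L}{1+\beta^2}\Big(\frac{\beta^2\sin\theta}{1+\beta^2}\Big)^{\lceil M/2\rceil}\|h\|.$$

For $\theta=45^\circ$ and $\beta\le0.3$, these methods thus have base at least $0.80\beta$. Algorithm 1 has base at most $0.74\beta$.

## V. Conclusion

Among deterministic matrix–vector algorithms, the converged-point bound of [1] cannot be improved without further assumptions. Reciprocity and passivity allow a better Euclidean error, which Theorem 1 determines exactly and Algorithm 1 attains.

The lower bounds do not restrict methods that factor the admittance matrix or reuse information across many samples. The hard instances for Theorem 1 are general multiports and need not consist of lines. The exact base for line networks remains open, and we prove no lower bound for radial feeders.

## Appendix

### A. Proof of Lemma 1 and the Upper Bound in Theorem 1

**Proof of Lemma 1.** For a source-free state with $x\ne0$,
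$$q=\frac{x+\zeta\bar\sigma\bar x}{\tau}\ne0,\qquad \frac pq=e^{-\jmath\psi}\lambda,\qquad \lambda=\frac{\eta\sigma}{1+\zeta\bar\sigma\bar x/x}.$$
As $\sigma$ and $x$ vary, $\lambda$ ranges over exactly $\Lambda$. Since $|\lambda|<1$, we have $b=q(1-cp/q)\ne0$. Thus $x\mapsto b$ is invertible when $h=0$, which gives the four maps. Also,
$$\frac ab=\frac{e^{-\jmath\psi}\lambda-c}{1-ce^{-\jmath\psi}\lambda}\tag{5}$$
has modulus $d(\lambda,ce^{\jmath\psi})\le\rho$. This proves item 1.

Put $\alpha_1=1-|\zeta\sigma|$ and $\alpha_2=\eta|\sigma|$. Then $\alpha_1>\alpha_2$ and $\alpha_1^2-\alpha_2^2\ge\mu$, with equality when $|\sigma|=\sigma_{\max}$. By (4),
$$|a|^2-|b|^2=\nu(|p|^2-|q|^2).$$

If $h=0$, then $\eta|q|\ge\alpha_1|x|$ and $\eta|p|=\alpha_2|x|$. This proves item 2. The first inequality is an equality when $\zeta\bar\sigma\bar x/x=-|\zeta\sigma|$.

Item 3 is trivial unless $|p|>|q|$. In that case, $h=p+\sigma\zeta\bar p+\sigma\tau q$ gives
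$$|h|^2\ge(\alpha_1|p|-\alpha_2|q|)^2=(\alpha_1^2-\alpha_2^2)(|p|^2-|q|^2)+(\alpha_2|p|-\alpha_1|q|)^2,$$
which proves the bound. Every pair $(p,q)$ comes from a state. For equality, take $|p|=\alpha_1$ and $|q|=\alpha_2$, with phases making $\sigma\zeta\bar p$ and $\sigma\tau q$ nonpositive multiples of $p$. ∎

**Proof of the upper bound.** For any real-linear $\Gamma$ with $\|\Gamma\|<1$, define
$$\|y\|_\Gamma^2=\|y\|^2-\|\Gamma y\|^2,\qquad P(e)=\langle e,(I-\Gamma\Gamma^*)^{-1}e\rangle,\qquad y_e=(I-\Gamma^*\Gamma)^{-1}\Gamma^*e.$$
Completing the square gives
$$\|\Gamma y+e\|^2-\|y\|^2=P(e)-\|y-y_e\|_\Gamma^2.\tag{6}$$
Take $e=f$ and $y=y_f$. Item 3 of Lemma 1, summed over the nodes, yields
$$P(f)\le\nu\|h\|^2/\mu.\tag{7}$$

*Dilation.* Let $\Delta=(I-H^2)^{1/2}$ and form the Halmos dilation
$$\tilde H=\begin{bmatrix}H&\Delta\\ \Delta&-H\end{bmatrix},\qquad\text{together with}\qquad \tilde\Gamma=\begin{bmatrix}\Gamma&0\\0&-cI\end{bmatrix}.$$
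Then $\tilde H$ is an isometry, $\tilde H^2=I$, and $\|\tilde\Gamma\|\le\rho$. Put
$$\tilde a_k=(p_k,0)-c\tilde H(p_{k-1},0)=(a_k,-c\Delta p_{k-1}),\qquad \tilde b_k=\tilde H\tilde a_k=(b_k,\Delta p_k),$$
with $\tilde a_{-1}=\tilde b_{-1}=0$. For the exact solution, put $\tilde a=(a,-c\Delta p)$ and $\tilde b=(b,\Delta p)$. Extend $f$ and $g$ by zero, and let $\tilde A=\rho^2I-\tilde\Gamma\tilde\Gamma^*\succeq0$.

We now drop the tildes. The value $P(f)$ is unchanged, and for $k\ge0$,
$$b=Ha,\quad a=\Gamma b+f,\qquad b_k=Ha_k,\quad a_k=\Gamma b_{k-1}+f-\rho^{2k}Ag.\tag{8}$$

*Two inequalities.* The row operator $X=[\Gamma,\ A^{1/2}]$ satisfies $XX^*=\rho^2I$. The row operator $X=[\sqrt{1-\rho^2}\,\Gamma,\ A^{1/2}]$ satisfies $XX^*=\rho^2(I-\Gamma\Gamma^*)$. In both cases $X^*(XX^*)^{-1}X\preceq I$. Hence, for all $y$ and $t$,
$$\|\Gamma y+At\|^2\le\rho^2\big(\|y\|^2+\langle t,At\rangle\big),\tag{9}$$
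$$P(\Gamma y+At)\le\rho^2\Big(\frac{\|y\|^2}{1-\rho^2}+\langle t,At\rangle\Big).\tag{10}$$

*Decay.* Let $\delta_k=a_k-a_{k-1}$. By (8),
$$\delta_0=(1-\rho^2)g,\qquad \delta_{k+1}=\Gamma H\delta_k+(1-\rho^2)\rho^{2k}Ag.$$
Define
$$\Phi_k=\frac{\|\delta_k\|^2}{1-\rho^2}+\rho^{4k}\langle g,Ag\rangle .$$
Then $\Phi_0=\langle g,(I-\Gamma\Gamma^*)g\rangle=P(f)$, and (9) gives $\Phi_{k+1}\le\rho^2\Phi_k$.

Let $e=f+\Gamma b_{M-1}-a_{M-1}$. For $M\ge1$, (8) gives $e=\Gamma H\delta_{M-1}+\rho^{2M-2}Ag$. By (10), $P(e)\le\rho^2\Phi_{M-1}$, and so
$$P(e)\le\rho^{2M}P(f).\tag{11}$$
This also holds for $M=0$, where $e=f$.

*Output.* Put $y=b-b_{M-1}$. The vector $\Gamma y+e=a-a_{M-1}$ has the same norm as $y$, so (6) gives $\|y-y_e\|_\Gamma^2=P(e)$. The first block of $b_{M-1}+y_e$ is $\hat b$. Discard the nonnegative contribution of the second block and apply item 2 of Lemma 1 to the first. With (7) and (11), this gives
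$$\|x-\hat x\|^2\le\frac{\eta^2}{\nu\mu}P(e)\le\frac{\eta^2}{\mu^2}\rho^{2M}\|h\|^2.\qquad∎$$

### B. Proof of the Deterministic Lower Bound in Theorem 1

We need two auxiliary lemmas. The first is a known fact about conjugations.

**Lemma 2.** If $a$ and $b$ have equal norms and lie in a two-dimensional complex subspace, that subspace has an orthonormal basis $e_1,e_2$ with $(e_1e_1^\top+e_2e_2^\top)\bar a=b$.

*Proof.* Choose $|\omega|=1$ so that $a'=\omega a$ and $b'=\bar\omega b$ have a real Hermitian inner product. Then $a'+b'$ and $\jmath(a'-b')$ are orthogonal. Choose the basis so that these are real multiples of $e_1$ and $e_2$. The antilinear map $y\mapsto\sum_ie_ie_i^\top\bar y$ fixes both vectors. It therefore sends $a'$ to $b'$, and $a$ to $b$. ∎

The second lemma is a resisting oracle in the sense of [5]. A *base instance* has indices arranged in levels $\ell(i)\in\{0,\dots,M+1\}$. The first and last levels each have one index, called "in" and "out". Its matrix is $\zeta I+B$, where $B_{ij}=0$ if $|\ell(i)-\ell(j)|>1$. Its source is a number $h_{\rm in}\ne0$ at "in" and is zero elsewhere. Let $(x_i)$ be its solution.

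Replace index $i$ by a block of $n$ nodes with the same parameter $\sigma_i$, where $n\ge2M+2$ is even. Put $\chi=n/(n-2M-1)$. A real unit vector $u_i$ is *admissible* if it is supported on block $i$, sums to zero, and satisfies $\|u_i\|_\infty^2\le\chi/n$. Let $R^0$ be a fixed matrix acting as $\zeta I$ on vectors with zero block sums. Consider
$$R=R^0+\sum_{i,j}B_{ij}u_iu_j^\top,\qquad h=h_{\rm in}u_{\rm in}.\tag{12}$$

**Lemma 3.** Suppose (1) is uniquely solvable for all admissible choices in (12). In either the Euclidean or the maximum norm, every deterministic algorithm has relative error at least $|x_{\rm out}|/|h_{\rm in}|$ for some admissible choice.

*Proof.* Substitution shows that the solution is $\sum_ix_iu_i$. Fix an admissible $u_{\rm in}$ with entries $\pm n^{-1/2}$.

When query $y_t$ arrives, choose the vectors of level $t$ orthogonal to the real and imaginary parts of $y_1,\dots,y_t$. At the end, choose $u_{\rm out}$ orthogonal to all queries in the same sense.

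Admissible choices exist. Together with the zero-sum condition, there are at most $2M+1$ homogeneous real constraints. A vertex of the corresponding section of $[-1,1]^n$ has at least $n-2M-1$ entries of modulus one, and we normalize it.

Now $u_j^\top y_t=0$ whenever $\ell(j)\ge t$. Thus $Ry_t$ and $R^\top y_t$ involve only vectors of level at most $t$, which are already chosen. The answers are therefore well defined and consistent with the final matrix.

Replacing $u_{\rm out}$ by $-u_{\rm out}$ changes no answer, but moves the solution by $2x_{\rm out}u_{\rm out}$. In both norms, $u_{\rm out}$ is at least as long as $u_{\rm in}$. One of the two signs gives the claim. ∎

**Proof of the lower bound.** Let $\mathcal G$ be the set of ratios (5). It is the image of $\Lambda$ under a disk automorphism. Hence $|\gamma|\le\rho$ is a smallest pseudo-hyperbolic disk containing $\mathcal G$.

The origin lies in the convex hull of $\mathcal G\cap\{|\gamma|=\rho\}$. Otherwise, some unit $\omega$ has $\Re\{\bar\omega\gamma\}>0$ throughout this compact set. Since
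$$\frac{\partial}{\partial\epsilon}d(\gamma,\epsilon\omega)^2\Big|_{\epsilon=0}=-2(1-|\gamma|^2)\Re\{\bar\omega\gamma\},$$
a small move of the center would then reduce the radius.

By Carathéodory's theorem, there are $\gamma_1,\gamma_2,\gamma_3\in\mathcal G$ of modulus $\rho$ and convex weights $\pi_j$ with $\sum_j\pi_j\gamma_j=0$. Choose three nodes and source-free states with these ratios. Scale the states by real numbers so that $|b_j|^2=\pi_j$. The vectors
$$r=(b_1,b_2,b_3),\qquad r'=(a_1,a_2,a_3)/\rho$$
are orthonormal, because $\sum_j\bar b_ja_j=\sum_j\pi_j\gamma_j=0$.

We first prescribe states on $3M+2$ nodes, and then construct a network that supports them.

- Level $0$ is one node with $|\sigma|=\sigma_{\max}$. Its state attains item 3 of Lemma 1, scaled so that $|a|^2-|b|^2=1$. Thus $|h_{\rm in}|^2=\mu/\nu$.
- Level $k$, for $1\le k\le M$, is a copy of the triple scaled by $\rho^{k-1}$. There $b=\rho^{k-1}r$ and $a=\rho^kr'$.
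- Level $M+1$ is one node with $|\sigma|=\sigma_{\max}$. Its state attains item 2, scaled so that $|b|^2-|a|^2=\rho^{2M}$. Thus $|x_{\rm out}|^2=\eta^2\rho^{2M}/(\nu\mu)$.

Let $r_k$ and $r'_k$ be the copies of $r$ and $r'$ at level $k$. Let $r'_0$ and $r_{M+1}$ be the coordinate vectors of the end nodes. The subspaces
$$\Pi_k=\mathrm{span}_{\mathbb C}\{r'_k,r_{k+1}\},\qquad 0\le k\le M,$$
are mutually orthogonal, and their sum contains the stacked vectors $a$ and $b$.

Along $r'_k$, the squared component of $a$ exceeds that of $b$ by $\rho^{2k}$. Along $r_{k+1}$, it falls short by the same amount. The projections of $a$ and $b$ onto $\Pi_k$ thus have equal norms.

Apply Lemma 2 to these projections in each $\Pi_k$. Complete the resulting vectors to an orthonormal basis $(e_i)$ by adding one vector in each middle level. Then $S=\sum_ie_ie_i^\top$ is symmetric and unitary, couples only equal or adjacent levels, and satisfies $S\bar a=b$. Since $S\bar S=I$, also $S\bar b=a$.

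From $p=(a+cb)/\nu$ and $q=(b+ca)/\nu$, we obtain $S\bar p=q$. The prescribed states therefore solve (1) for the matrix $\zeta I+\tau S$.

Apply Lemma 3 with $B=\tau S$, $R^0=\zeta I$, and $n=2M+2$. Every matrix (12) lies in $\mathcal R(\zeta,\eta)$, and $|x_{\rm out}|/|h_{\rm in}|=\eta\rho^M/\mu$. ∎

*Remark.* Requiring invertible matrices does not change $E_M$, here or in Theorem 2(a). Replace $R$ by $(1-\epsilon)R+\epsilon\zeta'I$, where $\zeta'I\ne0$ belongs to the class. This has the form (12), and its spectrum does not depend on the $u_i$. It is invertible for small $\epsilon>0$, and we let $\epsilon\to0$.

### C. Proof of the Randomized Lower Bound in Theorem 1

We mask the same chain with a Gaussian matrix, following the approach of [15]. Put $m=3M+2$ and $N=mn$. Keep $u_{\rm in}$ and $h$ as above. Draw every other $u_i$ with independent uniform entries $\pm n^{-1/2}$ on its block. For $0<\epsilon<1/3$, set
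$$R=\zeta I+\tau\Big[(1-3\epsilon)\sum_{i,j}S_{ij}u_iu_j^\top+\epsilon W\Big],\qquad W=\frac{G+G^\top}{\sqrt{2N}},$$
where $G$ has independent standard complex Gaussian entries.

Since $\|G\|/\sqrt N\to2$ in probability, $\|W\|\le3$ with probability tending to one. On that event, $R\in\mathcal R(\zeta,\eta)$. By the contraction property, the solution is then within $O(\epsilon)\|h\|$ of $\sum_ix_iu_i$, uniformly in $n$.

It suffices to bound the average error uniformly over deterministic algorithms. We may assume that the queries are orthonormal. We may also assume $\|\hat x\|\le L\|h\|/(1-\beta)$, since this ball contains every solution in the class.

Let $\mathcal T_t$ be the transcript after $t$ queries. Let $V_t$ collect the $u_i$ of level at most $t$, and let $V_t^c$ collect the others. Define the conditional mutual information $I_t=I(V_t^c;\mathcal T_t\mid V_t)$, so that $I_0=0$.

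For fixed $y$ with $\|y\|\le1$, the sub-Gaussian bound for random signs gives $\mathbb E\exp(n|u_j^\top y|^2/4)\le\sqrt2$. If $\ell(j)>t$, then $u_j$ is independent of $V_t$, so $I(u_j;\mathcal T_t)\le I_t$. The Donsker–Varadhan inequality therefore gives, for every $y=y(\mathcal T_t)$ with $\|y\|\le1$,
$$\mathbb E|u_j^\top y|^2\le4(I_t+1)/n\qquad(\ell(j)>t).\tag{13}$$

Complete $y_1,\dots,y_t$ to a unitary matrix $Q$. The answer to query $t$ is equivalent to $Q^\top(R-\zeta I)y_t/\tau$. By symmetry, its first $t-1$ coordinates are already known. The law of $W$ is invariant under $W\mapsto Q^\top WQ$. Thus, given $\mathcal T_{t-1}$ and all the $u_i$, the other coordinates are independent complex Gaussians with fixed variances of at least $\epsilon^2/N$.

Deleting the terms with $\ell(j)\ge t$ from their mean gives a law that depends only on $\mathcal T_{t-1}$ and $V_t$. Since $S$ is unitary, the deleted vector has squared norm at most $\sum_{\ell(j)\ge t}|u_j^\top y_t|^2$. The chain rule, the Gaussian relative entropy formula, and (13) now give
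$$I_t\le I_{t-1}+\frac{N}{\epsilon^2}\sum_{\ell(j)\ge t}\mathbb E|u_j^\top y_t|^2\le I_{t-1}+\frac{4m^2}{\epsilon^2}(I_{t-1}+1).$$

Hence $I_M$ is bounded independently of $n$ and of the algorithm. By (13), $\mathbb E|u_{\rm out}^\top\hat x|\to0$ as $n\to\infty$. Projecting the error onto $u_{\rm out}$ gives
$$\mathbb E\big[\|\hat x-x\|\,\mathbf 1_{\{\|W\|\le3\}}\big]\ge|x_{\rm out}|-O(\epsilon)\|h\|-o(1).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### D. Proof of Theorem 2

Both upper bounds follow from (2). For the lower bounds, use one index per level, all with the same $\sigma$ of modulus $\sigma_{\max}$. Here $e_k$ denotes the $k$th coordinate vector.

Suppose the base matrix is $e^{\jmath\phi}K$ with $K$ real. Choose $|\omega|=1$ with $e^{\jmath\phi}\bar\sigma\bar\omega^2=-\sigma_{\max}$, and take $h_{\rm in}=e^{\jmath\phi}\bar\omega$. The base solution is then $\omega\xi$, where $\xi$ is real and
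$$\xi=K(e_0+\sigma_{\max}\xi).\tag{14}$$

**(a)** Take $\phi=0$, $\zeta=0$, $R^0=0$, and
$$B=K=L'\Big(e_0e_0^\top+\sum_{k=0}^Me_{k+1}e_k^\top\Big),\qquad L'=L/\sqrt\chi .$$
Each row of $K$ has one nonzero entry, and $\|u_i\|_\infty\|u_j\|_1\le\sqrt\chi$. Thus (12) satisfies $\|R\|_\infty\le L$.

With $\beta'=L'\sigma_{\max}$, (14) gives $\xi_0=\xi_1=L'/(1-\beta')$ and $\xi_{M+1}=(\beta')^M\xi_1$. Apply Lemma 3 and let $n\to\infty$, so that $\chi\to1$.

**(b)** Scale to $L=1$ and choose $n$ with $\chi\le26/25$. Define
$$C_{kl}=\tfrac{25}{12}\,5^{-|k-l|},\qquad 0\le k,l\le M+1.$$
Join node $i$ of block $k$ to node $j$ of block $l\ne k$ with conductance
$$C_{kl}\Big(\frac{26}{25n}-u_k(i)u_l(j)\Big)\ge0 .$$
Because each $u_l$ sums to zero, these conductances total at most $\frac{26}{25}\cdot\frac{25}{12}\cdot\frac12=\frac{13}{12}$ at each node. Add a line to the slack bus that brings the total to $25/12$. Its conductance is at least one.

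The resulting admittance matrix is
$$Y=\tfrac{25}{12}I+\sum_{k\ne l}C_{kl}\Big(u_ku_l^\top-\frac{26}{25n}\mathbf 1_k\mathbf 1_l^\top\Big),$$
where $\mathbf 1_k$ is the indicator of block $k$. It has nonpositive off-diagonal entries and $Y\mathbf 1\ge\mathbf 1$. Hence $Y^{-1}$ is entrywise nonnegative and $\|Y^{-1}\|_\infty\le1$. Giving every line the impedance angle $\phi$ yields $R=e^{\jmath\phi}Y^{-1}$.

The matrix $Y$ preserves the block-constant vectors and acts on them independently of the $u_k$. It acts as $C$ on the span of the $u_k$, and as $25/12$ on the orthogonal complement of these two spaces. Thus $R$ has the form (12), with $\zeta=\frac{12}{25}e^{\jmath\phi}$ and $K=C^{-1}$.

Direct multiplication shows that $K$ is tridiagonal. Its off-diagonal entries are $-1/10$, its two end diagonal entries are $1/2$, and its other diagonal entries are $13/25$. Conjugation by $\mathrm{diag}((-1)^k)$ makes it nonnegative, and $\|K\|<1$. Therefore (14) gives
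$$|\xi_{M+1}|=\sum_{j\ge0}\beta^j\big|(K^{j+1})_{M+1,0}\big|\ge\beta^M10^{-(M+1)}.$$
Lemma 3 completes the proof. ∎

### E. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** The prefactors follow by substituting into $\eta/\mu$. Rotating $\Sigma$ rotates $\Lambda$, so we center the sector on the positive real axis.

We use three standard facts. Pseudo-hyperbolic disks are Euclidean disks. The smallest one containing a compact set is unique. Two points at distance $\delta$ have circumradius $\delta/(1+\sqrt{1-\delta^2})$.

(a) Here $\Lambda$ is a sector of radius $\beta$. If $\theta\ge\pi/2$, it contains $\pm\jmath\beta$, so $\rho=\beta$.

Otherwise, the optimal center is real by symmetry. It is nonnegative, since a negative center is at distance more than $\beta$ from the point $\beta$. A disk with center $c\ge0$ contains the sector exactly when it contains $0$ and $\beta e^{\jmath\theta}$. We therefore minimize $\max(c,d_c)$, where $d_c=d(\beta e^{\jmath\theta},c)$ satisfies
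$$1-d_c^2=\frac{(1-c^2)(1-\beta^2)}{1-2c\beta\cos\theta+c^2\beta^2}.$$
The function $d_c$ decreases up to the point $c_0$ with $\frac{2c_0}{1+c_0^2}=\frac{2\beta\cos\theta}{1+\beta^2}$, and increases afterwards. Also, $c\ge d_c$ exactly when $2c\cos\theta\ge\beta(1+c^2)$. At $c_0$, this condition reads $\cos2\theta\ge\beta^2$.

If the condition holds, $\rho$ is the smaller root of $2c\cos\theta=\beta(1+c^2)$, which is the first formula. If it fails, the center is $c_0$, the hyperbolic midpoint of $\beta e^{\pm\jmath\theta}$. These points are at distance $2\beta\sin\theta/|1-\beta^2e^{2\jmath\theta}|$, which gives the second formula.

(b) Let $\delta=\beta/(2-\beta)$. For $\theta=\pi$, the locus is rotation invariant with largest modulus $\delta$, so $\rho=\delta$.

For $\theta=0$, its nonzero points satisfy $1/\lambda=1/t+\omega$ with $0<t\le\beta/2$ and $|\omega|=1$. Hence $\Re\{1/\lambda\}\ge1/\delta$. The locus thus lies in the disk with diameter $[0,\delta]$ and contains both endpoints. Its circumradius is $\delta/(1+\sqrt{1-\delta^2})=\beta/(1+\sqrt{1-\beta})^2$. ∎

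**Proof of Proposition 1.** Take a direct sum of two-node blocks
$$R=L\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad |\sigma_1|=|\sigma_2|=\sigma_{\max},\qquad h=(0,\sqrt{\pi_z}),$$
where the weights $\pi_z$ sum to one. The parameter $z=L^2\sigma_1\bar\sigma_2$ of a block can be any point of the arc $\mathcal K=\{\beta^2e^{\jmath t}:|t|\le2\theta\}$.

In each block, the first coordinate of the solution is $L\sqrt{\pi_z}/(1-z)$. That of $x^{(j)}$ is $L\sqrt{\pi_z}\sum_{0\le i<\lceil j/2\rceil}z^i$. Put $k=\lceil M/2\rceil$. Any linear combination of the iterates therefore has first-coordinate errors $L\sqrt{\pi_z}\,Q(z)/(1-z)$, for a single polynomial $Q$ with $\deg Q\le k$ and $Q(1)=1$.

The arc has logarithmic capacity $\beta^2\sin\theta$ [16]. Its Green function $g_{\mathcal K}$, with pole at infinity, is the equilibrium logarithmic potential minus the logarithm of the capacity. Hence
$$g_{\mathcal K}(1)\le\log\frac{1+\beta^2}{\beta^2\sin\theta}.$$
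Bernstein's lemma [16] states that $|Q(1)|\le e^{kg_{\mathcal K}(1)}\max_{\mathcal K}|Q|$. It follows that
$$\max_{\mathcal K}|Q|\ge\Big(\frac{\beta^2\sin\theta}{1+\beta^2}\Big)^k.$$

By the duality theorem for uniform approximation [17], there is a finitely supported probability measure $(\pi_z)$ on $\mathcal K$ with $\min_Q\sum_z\pi_z|Q(z)|^2=\min_Q\max_{\mathcal K}|Q|^2$. Both minima are over the polynomials just described. Use these weights and the bound $|1-z|\le1+\beta^2$. ∎
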